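\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inflow}{\operatorname{in}}
\newcommand{\algbox}[2]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\textbf{#1}#2\end{minipage}}\end{center}}

\begin{document}

\title{A Constant-Loss Online Rounding Algorithm for the Fractional
$k$-Server Problem Using $(1+\eps)k$ Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that on any metric space, and for any $0<\eps\le 1$, every online
fractional $k$-server algorithm can be converted online into a randomized
algorithm with $\lfloor(1+\eps)k\rfloor$ servers. Against an oblivious
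adversary, its expected cost is $O(\eps^{-5})$ times the fractional cost, plus
a term that depends on the initial positions. The factor is independent of $k$
and of the space. The standard rounding for general $n$-point spaces keeps $k$
servers but loses a factor $O(\log n)$. Whether constant loss is possible with
exactly $k$ servers is left open.
\end{abstract}

\section{Introduction}

In the $k$-server problem, $k$ servers occupy points of a metric space. Requests
to points arrive one at a time, and a server must reach each request before the
next is revealed. The cost is the total distance travelled. Manasse, McGeoch and
Sleator \cite{MMS} introduced the problem and proved a lower bound of $k$ on the
deterministic competitive ratio. Koutsoupias and Papadimitriou \cite{KP} proved
the upper bound $2k-1$, and a recent preprint of Coester, Koutsoupias and
Zbysi\'nski \cite{CKZ} lowers it to $k$.

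Randomized algorithms do much better. On a uniform metric their ratio is
$\Theta(\log k)$ \cite{FKL}. For general $n$-point spaces, Bansal, Buchbinder,
Madry and Naor \cite{BBMN} obtained $O(\log^2k\log^3n\log\log n)$, and Chen
\cite{Chen} announced $O(\log k\log^2n)$. Bubeck, Cohen, Lee, Lee and Madry
\cite{BCLLM} obtained $O(\log^2k)$ on hierarchically well-separated trees
(HSTs). Bubeck, Coester and Rabani \cite{BCR} found spaces that require
$\Omega(\log^2k)$, and a preprint of OpenAI \cite{OAI} gives $O(\log^2k)$ on
every space.

Beyond the uniform metric, all of these upper bounds first construct a
\emph{fractional} algorithm, which may split its servers, and then round it
online. The fractional problem is convex and much easier to work with, but
rounding with constant loss is known only in special cases. T\"urko\u{g}lu
\cite{T05} showed that nothing is lost on the line, on the circle, for $k=2$,
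and for $k=n-1$. A constant factor is lost on weighted stars \cite{BBN} and on
HSTs \cite{BBMN}. A general space is first embedded into a random HST
\cite{FRT}, which costs a factor $O(\log n)$. Chen's paper uses
T\"urko\u{g}lu's equivalence for $n=k+1$ and the HST rounding for larger $n$.
Our starting point is the question behind these two lemmas: can a fractional
algorithm be rounded with constant loss on \emph{every} metric space?

In this paper we answer yes, provided that the randomized algorithm has an
arbitrarily small fixed fraction of extra servers. Such resource augmentation
goes back to Sleator and Tarjan \cite{ST}; for general spaces see \cite{Kou}.
With $\lfloor(1+\eps)k\rfloor$ servers, we lose a factor $O(\eps^{-5})$ in
expectation on every fixed request sequence, up to an additive term for the
initial positions (Theorem~\ref{main}). The space may be infinite and unbounded,
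and the fractional algorithm is a black box. To our knowledge, no earlier online
rounding for general spaces has a loss independent of both $k$ and $n$. It
follows that, on each metric space, the fractional and randomized competitive
ratios against $h$ offline servers agree up to an absolute constant in the limit
of many online servers (Corollary~\ref{cor}). We do not settle the case of
exactly $k$ servers.

The proof uses no tree embedding. First, we move the fractional solution onto a
changing tree. This tree may stretch distances badly, but a long tree path
between two nearby points must pass a lot of mass soon after it starts. Second,
we let independent random servers follow the mass, and we repair their
shortfalls by a flow along the tree. Because of the mass just mentioned, a spare
server is almost always found close by. Third, we round this flow edge by edge.

Several ingredients have precedents. Edge exchanges are a standard tool for
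dynamic Steiner trees \cite{IW}. Our treatment of subtrees of small mass adapts
the superadditive rounding of \cite[Lemma 3.4]{BCLLM}. The correction
``degree minus two'' that we add to the demands is the canonical divisor of a
graph \cite{BN}. Bounding a search by an overloaded connected set is familiar
from linear probing \cite{Knuth}. The proofs rely on none of the cited results.

\section{Preliminaries}

Let $(X,d)$ be a metric space. We write $\mathbf 1_o$ for a unit mass at $o$,
and $a^+=\max\{a,0\}$.

\begin{definition}
(Transportation norm) Let $\mu$ be a finitely supported signed measure on $X$ of
total mass zero. Then $\|\mu\|$ is the least cost of transporting its positive
part to its negative part, where cost is mass times distance.
\end{definition}

This is a norm. For the difference of two multisets of equal size, it is the
cost of a cheapest matching between them.

\begin{definition}
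(Fractional algorithm, following \cite{T05}) A fractional $k$-server algorithm
starts from a finitely supported measure $x_0\ge0$ of mass $k$. On seeing the
request $r_t$, it chooses another such measure $x_t$ with $x_t(r_t)\ge1$, and
pays $\|x_t-x_{t-1}\|$. A randomized algorithm does the same with random
integer-valued measures.
\end{definition}

\begin{definition}
(Competitive ratios) For $h\le k$, let $\mathrm{Rand}_X(h,k)$ be the infimum of
the numbers $c$ for which some randomized $k$-server algorithm has, on every
fixed request sequence, expected cost at most $c$ times the optimal offline cost
with $h$ servers, plus a constant. Define $\mathrm{Frac}_X(h,k)$ in the same way
for fractional algorithms.
\end{definition}

Fix $0<\eps\le1$, a point $o\in X$, a finite request sequence and the fractional
solution $(x_t)$ for it. Put
\[
K=\lfloor(1+\eps)k\rfloor,\qquad
B=\|x_0-k\mathbf 1_o\|+\sum_t\|x_t-x_{t-1}\|,
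\]
\[
\eta=\frac{\eps}{40},\qquad \delta=\frac18,\qquad M_0=\frac{3}{\eta^2},\qquad
\beta=\frac{\eta^2}{8},\qquad \rho=e^{\beta\delta}.
\]
All constants hidden by $O(\cdot)$ are absolute. Note that $\beta M_0=O(1)$.

We use three standard facts about a Poisson variable $N$ of mean $\lambda$.
First, $\E e^{-aN}=\exp(-\lambda(1-e^{-a}))$. Second,
$\E[N\psi(N)]=\lambda\,\E\psi(N+1)$ for $\psi\ge0$. Third, if $N$ objects are
put into classes independently according to one distribution, then the class
sizes are independent Poisson variables.

\section{A Constant-Loss Algorithm for Moving the Fractional Solution onto a
Changing Tree}

Everything in this section is deterministic.

\begin{definition}
(Backbone) A backbone is a finite rooted tree in which each vertex $v$ has a
location in $X$ and a mass $y(v)\ge0$, with total mass $k$. Locations may
repeat, and $d(u,v)$ denotes the distance between the locations of $u$ and $v$.
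An edge $e=uv$ has length $\ell(e)=d(u,v)$. Its lower end is the end farther
from the root. The mass of the subtree rooted at $v$ is $m(v)$.
\end{definition}

The initial backbone is a single root located at $o$. Its mass is divided into
finitely many \emph{parcels}, which we split when necessary. Each parcel sits on
a vertex and also has a \emph{true position} in $X$. At time $t$ the true
positions are distributed as $x_t$.

Suppose that mass has to go from a vertex $q$ to a vertex $p$. Let $Q$ be the
tree path from $p$ to $q$, and let $z$ be its vertex closest to the root.
Deleting the edges of $Q$ leaves one component for each vertex of $Q$. Define
\emph{weights} by
\[
w(z)=1,\qquad
w(v)=\min\{1,\text{ mass of the component of }v\}\quad(v\ne z).
\]
For an edge $e$ of $Q$, let $\mu(e)$ be the total weight of the inner vertices
of $Q$ between $p$ and $e$. The edges with $\lfloor\mu(e)/\delta\rfloor=i$ form
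\emph{block} $i$, a possibly empty subpath whose length we denote by $\ell_i$.
If the last edge of $Q$ lies in block $b$, put
$\langle i\rangle=\min\{i,b-i\}$. The \emph{score} of block $i$ is
$\ell_i\rho^{-\langle i\rangle}$. Thus a block has a high score if it is long
and little weight separates it from $p$ or from $q$.

The algorithm has four kinds of operations. Each has a \emph{charge}, which is
used in the analysis.

\algbox{Algorithm 3.1: Updating the backbone for the request $r_t$.}{
\begin{enumerate}
\item Update the true positions by an optimal transport from $x_{t-1}$ to
$x_t$. Mark parcels of total mass one whose true position is $r_t$.
\item \emph{Attach.} Among the vertices holding marked parcels, take one nearest
to $r_t$. Give it a new child $p$, located at $r_t$, of mass zero. The charge is
the length of the new edge.
\item While some vertex $q\ne p$ holds marked parcels, form the blocks of the
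path from $p$ to $q$, perform (a) or (b), and then perform (c).
\begin{enumerate}
\item \emph{Transfer.} If all scores are at most $2d(p,q)$, move the marked
parcels of $q$ to $p$. If their mass is $\alpha$, the charge is
$\alpha\,d(p,q)$.
\item \emph{Exchange.} Otherwise, choose a block of maximum score. Move the
parcels on its inner vertices to one of its ends, delete its edges and inner
vertices, and add the edge $pq$. The charge is the length of the block.
\item \emph{Prune.} While some leaf other than $p$ and the root has mass less
than $\delta$, move its parcels to its parent and delete it. The charge is the
length of the deleted edge.
\end{enumerate}
\end{enumerate}}

The proofs of the following claims are in the Appendix.

\begin{lemma}\label{welldef}
In an exchange, the inner vertices of the chosen block differ from $z$, have
degree two, and have total mass less than $\delta$. Each request is finished
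after finitely many operations. At that point $y(p)\ge1$, and every leaf other
than the root has mass at least $\delta$.
\end{lemma}

We next describe the geometry of a transfer or an exchange. For a transfer, put
$\sigma=d(p,q)$ and $j=0$. For an exchange of block $i$, put $\sigma=\ell_i$ and
$j=\langle i\rangle$. In both cases let $C$ be the cycle formed by $Q$ and an
additional edge $pq$. Let $\Gamma_0$ consist of this edge and all blocks $i'$
with $\langle i'\rangle\le j$. For $e\in C$, let $\tau(e)$ be the least total
weight of the vertices passed when going along $C$ from $e$ to an edge of
$\Gamma_0$. In particular $\tau=0$ on $\Gamma_0$. Finally, let
\[
\Gamma=\{e\in C:\tau(e)\le 2M_0+1\}.
\]
Both $\Gamma_0$ and $\Gamma$ are connected.

\begin{lemma}\label{growth}
Every transfer and every exchange has the following properties.
\begin{enumerate}
\item[(a)] $\sum_{e\in C}\ell(e)e^{-2\beta\tau(e)}=O(\sigma/\beta)$. In
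particular, the total length of $\Gamma$ is $\ell(\Gamma)=O(\sigma/\beta)$.
\item[(b)] If a tree edge on $C$ has a lower end $v$ with $m(v)\le2M_0+1$,
either before the operation or just after an exchange, then it belongs to
$\Gamma$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{charges}
The charges of all operations of Algorithm 3.1 sum to at most $8B$.
\end{theorem}

\section{An $O(\eps^{-5})$-Loss Rounding Algorithm on the Changing Tree}

Draw $M$ uniformly from $[M_0,2M_0]$ and, independently, $\theta$ uniformly
from $[0,\eta]$. Both are drawn once.

\begin{definition}
(Core) The core of a backbone is the subtree formed by the root and all vertices
with $m(v)\ge M$. The other vertices and edges are light. For a core vertex $v$,
let $\deg(v)$ be its degree in the core, and let
\[
\hat y(v)=y(v)+\sum_{u\text{ a light child of }v}m(u).
\]
Put $c(v)=\deg(v)-2$, except that $c(v)=\deg(v)$ at the root. The demand and the
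intensity of $v$ are
\[
D(v)=(1+2\eta)\hat y(v)+c(v),\qquad
I(v)=(1+10\eta)\hat y(v)+\frac{6}{\eta}\,c(v).
\]
Outside the core, $\hat y$, $c$, $D$ and $I$ are zero.
\end{definition}

The numbers $c(v)$ sum to zero. Hence the total demand is always $(1+2\eta)k$,
and the total intensity is always $(1+10\eta)k$. The only negative value of $c$
is $-1$, at a leaf of the core other than the root, and there $\hat y\ge M_0$.
So $I\ge0$, and every core vertex satisfies
\begin{equation}\label{demand}
D(v)\ge(1+\eta)\hat y(v)+(\deg(v)-2)^+.
\end{equation}
The role of $c$ is to move a small share of the mass from the leaves of the core
to its branching vertices, which may have no mass of their own.

\paragraph{Steps.}
An attach, exchange or prune operation is a single \emph{step}. A transfer is
divided into several steps. Call an edge of $Q$ \emph{deep} if its lower end has
$m>2M_0+1$ before the transfer. The deep edges form a subpath, and they stay in
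the core throughout because $\alpha\le1$. We move the mass $\alpha$ along $Q$
from $q$ to $p$. It crosses each edge that is not deep in a separate step,
called a \emph{shift}. It crosses the whole deep subpath in one step, called a
\emph{jump}. A prime denotes the value of a quantity after a step.

\paragraph{Riders.}
If $k\ge M_0$, draw a Poisson variable $N$ of mean $(1+10\eta)k$, conditioned on
the event
\[
\mathcal G=\{\,|N-(1+10\eta)k|\le2\eta k\,\}.
\]
Chebyshev's inequality gives $\Pr[\mathcal G]\ge1/2$. Put $s=1-3\eta$. On
$\mathcal G$ we have $N\le K$ and $sN\ge(1+2\eta)k$.

We keep $N$ tokens, called \emph{riders}, which start at the root. Let $Z(v)$ be
the number of riders at $v$. In each step, every rider at $v$ independently
leaves with probability $(I(v)-I'(v))^+/I(v)$. If it leaves, it picks its
destination with probabilities proportional to $(I'-I)^+$. Thus, given $M$ and
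$N$, the riders are always independent and distributed proportionally to $I$.

\paragraph{Flows.}
A flow $f$ gives each edge a direction and a nonnegative amount $|f(e)|$. Flows
are added and subtracted with signs, and they are zero where undefined. Write
$\inflow_f(v)$ for the net inflow at $v$, and let $L(f)=\sum_e\ell(e)|f(e)|$.
The \emph{slack} of $v$ is
\[
sZ(v)+\inflow_f(v)-D(v).
\]
A flow on the core is \emph{feasible} if all slacks are nonnegative. Such flows
exist because $sN$ is at least the total demand. A feasible flow is
\emph{settled} if no edge carries positive flow into a vertex of positive slack.

\algbox{Algorithm 4.1: Placing the $K$ servers.}{
\begin{enumerate}
\item Start with $f=0$ and run Algorithm 3.1. After each step, perform 2--4.
\item Move the riders. Replace $f$ by a feasible flow $f'$ on the new core that
minimizes $L(f'-f)+L(f')$. Break ties by minimizing $\sum_e|f'(e)|$.
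\item Define an integer flow $g$. On a core edge it sends
$\lfloor|f(e)|+\frac12+\theta\rfloor$ in the direction of $f$. On a light edge
with lower end $u$ it sends $\lfloor(1+\eta)m(u)-\theta\rfloor$ towards $u$.
\item Put $S(v)=Z(v)+\inflow_g(v)$, and add $K-N$ at the root.
\item When Algorithm 3.1 finishes a request, move the servers so that each
vertex $v$ contributes $S(v)$ servers at its location.
\end{enumerate}}

The flow chosen in line 2 is settled. Otherwise we could slightly reduce a flow
into a vertex of positive slack, which would not increase the first objective
and would decrease the second. If $k<M_0$, the core is always the root alone. In
that case we take $N=K$ and omit line 2.

The measure $S$ always has total mass $K$. It may have negative entries in the
middle of a request, but not when it is used.

\begin{lemma}\label{valid}
When a request is finished, $S\ge0$ and $S(p)\ge1$.
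\end{lemma}

We turn to the cost. From now on, probabilities refer to the
\emph{unconditioned} variable $N$, and all costs are set to zero when
$\mathcal G$ fails. The true expected cost is at most twice the one computed in
this way. Given $M$, the variables $Z(v)$ at any one time are then independent
and Poisson with means $I(v)$.

Put $\xi(v)=D(v)-sZ(v)$. A connected set $A$ of core vertices is
\emph{overloaded} if $\xi(A)=\sum_{v\in A}\xi(v)\ge0$.

\begin{lemma}\label{tails}
Let $k\ge M_0$, and fix $M$ and a time between two steps.
\begin{enumerate}
\item[(a)] A given path $P$ in the core is contained in some overloaded set with
probability at most
\[
16\exp\Bigl(-4\beta\sum_{v\in P}\bigl(\hat y(v)+c(v)^+\bigr)\Bigr).
\]
\item[(b)] For each core edge $e$ there is a random variable $W_e$ with
$\E W_e^2=O(\eta^{-2})$ such that every settled flow satisfies $|f(e)|\le W_e$.
\end{enumerate}
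\end{lemma}

For the core path $u=v_0,v_1,\dots,v_n=v$, define
\[
R(u,v)=\sum_{i=1}^{n}\ell(v_{i-1}v_i)\cdot
\mathbf 1[\text{some overloaded set contains }v_0,\dots,v_{i-1}].
\]
The next lemma says that a shortage at $u$, matched by a surplus at $v$, can be
repaired without going farther than $R(u,v)$ from $u$.

\begin{lemma}\label{repair}
Let $f$ be a flow on the core, and let $\varphi\ge0$. Suppose that all slacks
are nonnegative once $\varphi$ is added to the slack of $u$ and subtracted from
the slack of $v$. Then some feasible flow $f^*$ satisfies
\[
L(f^*-f)+L(f^*)\le L(f)+2\varphi R(u,v).
\]
\end{lemma}

We associate two nonnegative costs with a step. Its \emph{price} is
\[
\pi=L(f'-f)+L(f')-L(f).
\]
Its \emph{direct cost} $\Delta$ is the sum of the following terms:
\begin{itemize}
\item the distance in $X$ travelled by the riders;
\item $2\ell(e)|m'(u)-m(u)|/\eta$ for each edge $e$ that is light before and
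after the step, with the same lower end $u$;
\item $7M_0\,\ell(e)$ for each other edge of the old or new backbone that does
not lie in both cores.
\end{itemize}

\begin{lemma}\label{costs}
For an operation of charge $\chi$, the expected prices of its steps sum to
$O(\eta^{-4}\chi)$, and their expected direct costs sum to $O(\eta^{-5}\chi)$.
\end{lemma}

These lemmas give our main result.

\begin{theorem}\label{main}
Let $X$ be any metric space, $o\in X$, $k\ge1$ and $0<\eps\le1$. Algorithm 4.1
is online, uses $\lfloor(1+\eps)k\rfloor$ servers that start at $o$, and serves
every request. For every request sequence and fractional $k$-server solution
$(x_t)$ chosen independently of its random choices, its expected cost is at most
\[
O(\eps^{-5})\Bigl(\|x_0-k\mathbf 1_o\|+\sum_t\|x_t-x_{t-1}\|\Bigr).
\]
\end{theorem}

\begin{proof}
Every request is served by Lemma~\ref{valid}. Regard $S$ as a signed measure on
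$X$. By the triangle inequality, the cost is at most the sum over all steps of
\[
\|S'-S\|\le(\text{distance travelled by the riders})
+\sum_e\ell(e)|g'(e)-g(e)|.
\]
The backbone, the riders and $f$ do not depend on $\theta$. On a core edge, the
signed value of $g$ is a nondecreasing function of the signed value of $f$, and
its mean over $\theta$ is $(1/\eta)$-Lipschitz. On a light edge it is a
nondecreasing function of $m(u)$, and its mean is $(2/\eta)$-Lipschitz. Moreover
$|g|\le|f|+1$ on core edges and $|g|\le3M_0$ on light edges. Hence
\[
\E_\theta\|S'-S\|\le\Delta+L(f'-f)/\eta .
\]
Since $f$ starts at zero, the sum of $L(f'-f)$ over all steps is at most the sum
of the prices. Lemma~\ref{costs} and Theorem~\ref{charges} now bound the
expected cost by $O(\eta^{-5}B)$.
\end{proof}

\begin{corollary}\label{cor}
For every metric space $X$, all $h\le k$ and all $0<\eps\le1$,
\[
\mathrm{Rand}_X(h,\lfloor(1+\eps)k\rfloor)\le
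O(\eps^{-5})\,\mathrm{Frac}_X(h,k).
\]
In particular, $\inf_k\mathrm{Rand}_X(h,k)$ and $\inf_k\mathrm{Frac}_X(h,k)$
differ by at most an absolute constant factor.
\end{corollary}

\begin{proof}
Move all servers to $o$ and apply Theorem~\ref{main}. For the second statement,
take $\eps=1$ and note that $\mathrm{Frac}_X(h,k)\le\mathrm{Rand}_X(h,k)$.
Indeed, a randomized algorithm may be assumed to move servers only to requests.
Its expected configuration is then a fractional algorithm, which costs no more
because the norm is convex.
\end{proof}

\section{Conclusion}

With $\lfloor(1+\eps)k\rfloor$ servers, a randomized algorithm can follow any
fractional $k$-server algorithm on any metric space, losing a factor
$O(\eps^{-5})$ against an oblivious adversary. Under this resource augmentation
it therefore suffices to design fractional algorithms, with no restriction to
trees. We do not know whether the loss stays constant with exactly $k$ servers,
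or with a deterministic rounding that uses $(1+\eps)k$ servers.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proofs for Section 3}

\begin{proof}[Proof of Lemma~\ref{welldef}]
Whenever blocks are formed, every leaf other than $p$ and the root has mass at
least $\delta$. This follows from pruning and from the last statement of the
lemma for the previous request.

The inner vertices of a block have total weight less than $\delta<1$. So none of
them is $z$, and their components have total mass less than $\delta$. If such a
component had a second vertex, it would contain a leaf other than $p$ and the
root, which is impossible. Hence these vertices have degree two, and the
exchange produces a tree.

Consider the number of vertices other than $p$ that hold marked parcels. No
operation increases it, and a transfer decreases it. An exchange replaces a
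block of length greater than $2d(p,q)$ by an edge of length $d(p,q)$, so it
strictly shortens the tree. Nothing in line 3 lengthens the tree, and there are
only finitely many trees on subsets of the present vertices. So the loop ends.
All marked parcels are then at $p$, which gives $y(p)\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{growth}]
(a) In both cases $d(p,q)\le\sigma$, and the bound on the scores gives
\[
\ell_i\le2\sigma\rho^{\langle i\rangle-j}\qquad\text{for every block }i.
\]
The weight along $Q$ between edges of blocks $i$ and $i'$ is at least
$\delta(|i-i'|-1)$. Also $|i-i'|\ge\langle i\rangle-\langle i'\rangle$, and the
first and last edges of $Q$ lie in $\Gamma_0$. So every edge of block $i$ has
$\tau(e)\ge\delta(\langle i\rangle-j-1)^+$. At most two blocks share a value of
$\langle i\rangle$. Therefore
\[
\sum_{e\in C}\ell(e)e^{-2\beta\tau(e)}
\le\sigma+4\sigma\sum_{a\in\mathbb Z}\rho^{\,a-2(a-1)^+}
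=O\Bigl(\frac{\sigma}{\rho-1}\Bigr)=O(\sigma/\beta).
\]
The bound on $\ell(\Gamma)$ follows because $\beta(2M_0+1)=O(1)$.

(b) The part of $C$ missing from the tree is the edge $pq$ before the operation,
and the chosen block after an exchange. In both cases it lies in $\Gamma_0$, and
$z$ is the vertex of $C$ closest to the root. Walk along $C$ from $v$, away from
$z$, until the missing part is reached. The components of all vertices passed
lie in the subtree of $v$. So their total weight is at most $m(v)\le2M_0+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{charges}]
Let $H_1$ be the total charge of the attachments, $H_2$ that of the transfers,
and $H_3$ that of the exchanges and prunings. The \emph{lag} of a parcel is its
mass times the distance from its vertex to its true position.

The initial total lag, plus all its increases in line 1, is at most $B$. A
transfer lowers the total lag by exactly its charge. An exchange or a pruning
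moves mass less than $\delta$ over a distance at most its charge. Hence
$H_2\le B+\delta H_3$.

When $p$ is attached, the lag of the marked parcels is at least the length of
the new edge. This lag is zero when the request is finished. Hence
$H_1\le H_2+\delta H_3$.

The length of the tree starts at zero and grows only through attachments. An
exchange or a pruning lowers it by at least half of its charge. Hence
\[
H_3\le2H_1\le2B+4\delta H_3=2B+H_3/2 .
\]
It follows that $H_3\le4B$, $H_2\le\frac32B$ and $H_1\le2B$.
\end{proof}

\subsection*{Proofs for Section 4}

\begin{proof}[Proof of Lemma~\ref{valid}]
We use $\lfloor a+b\rfloor\ge\lfloor a\rfloor+\lfloor b\rfloor$. A light vertex
$v$ with $n$ children satisfies
\[
S(v)\ge\lfloor(1+\eta)y(v)+(n-1)\theta\rfloor .
\]
This is nonnegative, since $n=0$ implies $y(v)\ge\delta\ge\theta$. It is at
least one if $y(v)\ge1$, since $\theta\le\eta$.

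For a core vertex $v$, let $G(v)$ be $Z(v)$ plus the net inflow of $g$ along
core edges. We claim that
\begin{equation}\label{Gclaim}
G(v)>(1+\eta)\hat y(v)-1 .
\end{equation}
As $G(v)$ is an integer, this gives $G(v)\ge\lfloor(1+\eta)\hat y(v)\rfloor$.
Subtracting the amounts sent to the light children leaves
$S(v)\ge\lfloor(1+\eta)y(v)\rfloor$. Since $y(p)\ge1$, the lemma follows.

If $k<M_0$, then $G(v)=K$ and \eqref{Gclaim} holds. Otherwise write
$n=\deg(v)$. Feasibility and \eqref{demand} give
\begin{equation}\label{feas}
Z(v)+\inflow_f(v)\ge
(1+\eta)\hat y(v)+(n-2)\bigl(\tfrac12+\theta\bigr)+3\eta Z(v).
\end{equation}
Rounding lowers the inflow along any core edge by at most $\frac12+\theta$.
Along an edge that carries positive flow into $v$, it lowers the inflow by less
than $\frac12-\theta$. There are three cases.

If some edge carries positive flow into $v$, the total loss is less than
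$1+(n-2)(\frac12+\theta)$, and \eqref{Gclaim} follows from \eqref{feas}.

If no edge does and $Z(v)\ge1$, the total loss is at most
$1+2\theta+(n-2)(\frac12+\theta)$. Now \eqref{Gclaim} follows from \eqref{feas}
because $3\eta>2\theta$.

If no edge does and $Z(v)=0$, then
$0\ge\inflow_f(v)\ge D(v)\ge(1+\eta)\hat y(v)\ge0$. So $\hat y(v)=0$, and $f$
vanishes on all edges at $v$. Since $\theta<\frac12$, we get $G(v)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{tails}]
For $0\le a\le\eta$ we have $1-e^{-as}\ge a(1-4\eta)$, and so
\[
\log\E e^{a\xi(v)}\le a\bigl(D(v)-(1-4\eta)I(v)\bigr).
\]
Since $\eta\le1/40$, we have $(1-4\eta)(1+10\eta)\ge1+5\eta$ and
$5/\eta\le6(1-4\eta)/\eta-1\le6/\eta$. If $c(v)=-1$, we also have
$2\eta\hat y(v)\ge6/\eta$. In all cases, therefore,
\begin{equation}\label{moment}
\E e^{a\xi(v)}\le
\exp\Bigl(-a\Bigl(\eta\hat y(v)+\frac5\eta c(v)^+\Bigr)\Bigr)
\qquad(0\le a\le\eta).
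\end{equation}

Put $\gamma=\eta/2$. For a core edge $uv$, let $Y_{uv}$ be the maximum of zero
and of $\xi(A)$ over the connected sets $A$ that contain $v$ but not $u$. We
prove that
\begin{equation}\label{branch}
\E e^{\gamma Y_{uv}}\le4,
\end{equation}
by induction on the number of core vertices on the side of $v$. Walk away from
$u$ through $v=v_1,\dots,v_n$, stopping at the first vertex whose core degree is
not two. Let $X_i=\xi(v_1)+\dots+\xi(v_i)$ and $X_0=0$. Then
\[
Y_{uv}=\max\Bigl\{\max_{0\le i\le n}X_i,\;X_n+\sum_{v'}Y_{v_nv'}\Bigr\},
\]
where $v'$ ranges over the $\deg(v_n)-1$ further neighbours of $v_n$. By
\eqref{moment}, $e^{\eta X_i}$ is a supermartingale. So
$\Pr[\max_iX_i\ge x]\le e^{-\eta x}$, and $\E e^{\gamma\max_iX_i}\le2$. If
$\deg(v_n)=1$, this proves \eqref{branch}. If $\deg(v_n)=b+2$ with $b\ge1$, then
$c(v_n)\ge b$. By independence, \eqref{moment} and induction, the second term
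has exponential moment at most $e^{-5b/2}\,4^{b+1}\le2$. Adding the two bounds
gives \eqref{branch}.

(a) The maximum of $\xi(A)$ over connected sets $A\supseteq P$ equals $\xi(P)$
plus one variable $Y$ for each core edge leaving $P$. These terms are
independent, and at most $2+\sum_{v\in P}c(v)^+$ edges leave $P$. By Markov's
inequality, the maximum is nonnegative with probability at most
\[
16\prod_{v\in P}e^{-\gamma\eta\hat y(v)}\bigl(4e^{-5/2}\bigr)^{c(v)^+}.
\]
Now use $\gamma\eta=4\beta$ and $4e^{-5/2}\le e^{-4\beta}$.

(b) Suppose that a settled flow sends a positive amount along $e$ from $u$ to
$v$. Let $A$ consist of $v$ and all vertices reachable from it in the direction
of the flow. Every vertex of $A$ has zero slack, and no flow leaves $A$. Hence
$|f(e)|\le\xi(A)\le Y_{uv}$. Take $W_e=Y_{uv}+Y_{vu}$ and apply \eqref{branch}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{repair}]
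We may assume that $u\ne v$. Write $R=R(u,v)$. Consider the pairs
$(f^*,\varphi^*)$ with $0\le\varphi^*\le\varphi$ for which all slacks are
nonnegative once $\varphi^*$ is added at $u$ and subtracted at $v$. In this
proof, ``slack'' includes this adjustment. The pairs form a compact set, because
the total slack is fixed and a flow on a tree is determined by its net inflows.
Choose a pair that minimizes
\[
J=L(f^*-f)+L(f^*)+2R\varphi^*,
\]
then $\varphi^*$, and then $\sum_e|f^*(e)|$. Comparison with $(f,\varphi)$ gives
$J\le L(f)+2R\varphi$. So it suffices to show that $\varphi^*=0$.

No edge carries positive flow into a vertex of positive slack. Otherwise,
slightly reducing that flow would improve the third objective without harming
the first two.

Suppose that $\varphi^*>0$. On the path $u=v_0,\dots,v_n=v$, let $v_i$ be the
first vertex of positive slack, and let $i=n$ if there is none. We claim that
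the path from $u$ to $v_i$ has length at most $R$. This is clear for $i=0$. For
$i\ge1$, let $A$ consist of $v_0,\dots,v_{i-1}$ and all vertices reachable from
them in the direction of $f^*$. This set is connected, and all its slacks are
zero. No flow leaves it, and its total adjustment is nonnegative because
$u\in A$. Summing the slacks gives $\xi(A)\ge0$. So $A$ is overloaded, and the
claim follows.

Now send a small amount $a>0$ along the path from $v_i$ to $u$, and lower
$\varphi^*$ by $a$. This moves slack $a$ from $v_i$ to $v$, and changes no slack
if $v_i=v$. So the new pair is admissible. The first two terms of $J$ grow by at
most $2Ra$ in total, and the third falls by $2Ra$. This contradicts the choice
of $\varphi^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{costs}]
If $k<M_0$, no rider moves and all prices are zero. Only the estimates for edge
terms below are then needed, and they hold unchanged. So assume that
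$k\ge M_0$. We begin with three tools.

\medskip\noindent\textbf{A bound on the price.}
Let $\tilde f$ be any flow, and let $\bar f$ be its restriction to the new core.
Suppose that $\bar f$ satisfies the hypothesis of Lemma~\ref{repair} in the new
state, for some $\varphi,u,v$. The minimality of $f'$ and the triangle
inequality give
\[
L(f'-f)+L(f')\le L(\bar f-f)+L(\bar f)+2\varphi R(u,v).
\]
Since $L(\bar f-\tilde f)+L(\bar f)=L(\tilde f)\le L(f)+L(\tilde f-f)$, it
follows that
\begin{equation}\label{price}
\pi\le2L(\tilde f-f)+2\varphi R(u,v).
\end{equation}

\medskip\noindent\textbf{Carrying changes along edges.}
Suppose that all vertices at which $D$ or $I$ changes lie on a connected edge
set $\Lambda$. Let $U$ be $\sum_v|D'(v)-D(v)|$ plus the number of riders that
move. Both $D'-D$ and $Z'-Z$ sum to zero. So we can change $f$ by at most $U$ on
each edge of $\Lambda$ in such a way that every vertex keeps its old slack.
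(Outside the old core, the old slack is zero.) We call the result $\tilde f$ the
\emph{carried flow}. Both $L(\tilde f-f)$ and the distance travelled by the
riders are at most $U\ell(\Lambda)$. Given $M$, the number of riders that move
is Poisson with mean $\frac12\sum_v|I'(v)-I(v)|$.

\medskip\noindent\textbf{A bound on $R$.}
Fix $M$, and consider the state just after a jump or an exchange. Let
$u=v_0,\dots,v_n=v$ be a core path that runs along $C$, and suppose that the
other edge of $C$ at $u$ belongs to $\Gamma$. We claim that
\begin{equation}\label{Rbound}
\bigl(\E R(u,v)^2\bigr)^{1/2}=O(\sigma/\beta).
\end{equation}
Let $v_l\ne z$ be an inner vertex of this path. If it has a core child off the
path, then $c(v_l)\ge1$. If not, then $\hat y(v_l)$ is the mass of its
component. Either way, $\hat y(v_l)+c(v_l)^+\ge w(v_l)$. The edge
$e_i=v_{i-1}v_i$ satisfies $\tau(e_i)\le2M_0+1+\sum_{l<i}w(v_l)$. Allowing for
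the two exceptions $v_0$ and $z$, we get
\[
\sum_{l<i}\bigl(\hat y(v_l)+c(v_l)^+\bigr)\ge\tau(e_i)-2M_0-3 .
\]
By Lemma~\ref{tails}(a), the $i$th indicator in $R(u,v)$ equals one with
probability $O(e^{-4\beta\tau(e_i)})$. Minkowski's inequality and
Lemma~\ref{growth}(a) now give \eqref{Rbound}.

\medskip
We now go through the steps.

\medskip\noindent\textbf{Attach and prune.}
One light edge is added or deleted. The core, $D$, $I$ and all other subtree
masses stay the same. So $\pi=0$ and $\Delta=O(M_0\chi)$.

\medskip\noindent\textbf{Shift.}
Let mass $\alpha$ cross an edge $e$ with lower end $u$. The only subtree mass
that changes is $m(u)$.

If $e$ is light before and after, then $\pi=0$ and
$\Delta=2\alpha\ell(e)/\eta$.

If $e$ lies in both cores, carry along $\Lambda=\{e\}$. The carried flow is
feasible, and $\E[U\mid M]=O(\alpha)$. By \eqref{price} with $\varphi=0$, both
costs have expectation $O(\alpha\ell(e))$.

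Otherwise $e$ enters or leaves the core. Over the choice of $M$, this has
probability at most $\alpha/M_0$. In the core that contains $u$, it is a leaf
with $m(u)\le2M_0+1$. Carrying along $e$ therefore has $\E[U\mid M]=O(M_0)$. If
$e$ enters the core, the carried flow is feasible. If $e$ leaves, then $u$ has
nonnegative slack but no demand and no riders. So the carried flow on $e$ is
zero or points towards $u$, and deleting it leaves a feasible flow. Given $M$,
both costs thus have expectation $O(M_0\ell(e))$.

In total, a shift has $\E\pi=O(\alpha\ell(e))$ and
$\E\Delta=O(\alpha\ell(e)/\eta)$. By Lemma~\ref{growth}, the edges crossed by
the shifts of one transfer lie in $\Gamma$ and have total length
$O(\sigma/\beta)$. As $\chi=\alpha\sigma$, these shifts contribute
$O(\eta^{-3}\chi)$ to each of the two sums.

\medskip\noindent\textbf{Jump.}
Fix $M$, and let mass $\alpha$ jump from $v$ to $u$. The core and the light
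subtrees do not change. Demand $(1+2\eta)\alpha$ moves from $v$ to $u$, and so
does a Poisson number $N_1$ of riders, of mean $(1+10\eta)\alpha$. All edges of
$C$ outside the deep subpath lie in $\Gamma$. So $d(u,v)\le\ell(\Gamma)$, which
gives $\E\Delta=O(\alpha\sigma/\beta)$. For the same reason, \eqref{Rbound}
applies from both ends of the deep subpath.

Take $\tilde f=f$. Only the slacks of $u$ and $v$ change, by opposite amounts of
size at most $2\alpha+N_1$. With $\bar R=R(u,v)+R(v,u)$, inequality
\eqref{price} gives
\[
\pi\le2(2\alpha+N_1)\bar R .
\]
The variable $N_1$ is independent of the numbers of riders that stay, and adding
a rider cannot increase $\bar R$. The identity
$\E[N_1\psi(N_1)]=\E N_1\cdot\E\psi(N_1+1)$ therefore yields
$\E[N_1\bar R]\le\E N_1\cdot\E\bar R$. Hence
$\E\pi=O(\alpha\sigma/\beta)=O(\eta^{-2}\chi)$.

\medskip\noindent\textbf{Exchange.}
Fix $M$. Here $\chi=\sigma$. Edges off $C$ keep their direction and the mass
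below them. By Lemma~\ref{growth}(b), every edge of $C$ that does not lie in
both cores belongs to $\Gamma$. So the edge terms of $\Delta$ sum to
$O(M_0\ell(\Gamma)/\eta)=O(\eta^{-5}\sigma)$. If $z$ is light, then the core,
$D$ and $I$ are unchanged, and we are done.

Suppose that $z$ lies in the core. Each of the two cores then meets $C$ in a
path through $z$, possibly without edges. The values $D$ and $I$ can change only
at the ends of edges of $C$ that do not lie in both cores, hence only on
$\Gamma$. In each tree, the light edges on $C$ form at most two paths, each with
mass less than $M$ below its top edge. Only this mass, and the mass inside the
deleted block, can change the core vertex at which it is counted in $\hat y$.
The function $c$ changes only at the ends of the two core paths, by $O(1)$.
Therefore
\[
\sum_v|D'(v)-D(v)|+\sum_v|I'(v)-I(v)|=O(M_0).
\]
Carry along $\Lambda=\Gamma$. Then $\E U^2=O(M_0^2)$. So $L(\tilde f-f)$ and the
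distance travelled by the riders have expectation
$O(M_0\sigma/\beta)=O(\eta^{-4}\sigma)$.

It remains to remove $\tilde f$ from the part $C'$ of $C$ outside the new core.
This part joins the two ends $u,v$ of the new core path. Its inner vertices have
no demand, no riders and no other edges that carry flow, and their slacks are
nonnegative. So the net amounts that $C'$ delivers at its two ends sum to at
most zero. If $u=v$, or if neither amount is positive, then the restriction of
$\tilde f$ to the new core is feasible.

Otherwise, say that $C'$ delivers $\varphi>0$ to $u$. It then takes at least
$\varphi$ from $v$, so the restriction satisfies the hypothesis of
Lemma~\ref{repair}. Let $e$ and $e'$ be the end edges of $C'$. Applying
Lemma~\ref{tails}(b) to the old state gives $\varphi\le W_e+W_{e'}+U$, where
$W=0$ outside the old core. Both $e$ and $e'$ lie in $\Gamma$, so \eqref{Rbound}
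applies from both ends. By the Cauchy--Schwarz inequality,
\[
\E\bigl[(W_e+W_{e'}+U)\,(R(u,v)+R(v,u))\bigr]
=O(M_0\sigma/\beta)=O(\eta^{-4}\sigma).
\]
With \eqref{price}, this gives $\E\pi=O(\eta^{-4}\sigma)$ and completes the
proof.
\end{proof}

\end{document}
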